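\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\RCD}{\mathsf{RCD}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\gen}{\mathrm{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\title{A short proof of the Bakry--\'Emery phase transition\\
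for finite-particle Dyson Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of a theorem of Suzuki and Tashiro on the space $\R^n$,
$n\ge2$, with weight $w_\beta=\prod_{i<j}|x_i-x_j|^\beta$. For $\beta>0$ and
$N\in[n+\frac\beta2n(n-1),+\infty]$, the tensor $\Ric_N$ is nonnegative off the
collision set, and
\begin{itemize}
\item if $\beta\ge1$, the gradient estimate $\BE(0,N)$ holds;
\item if $0<\beta<1$, the estimate $\BE(K,\infty)$ fails for every $K\in\R$.
\end{itemize}
One cut-off estimate serves both regimes. In the first, it reduces the problem to
a computation with symmetric polynomials. In the second, it shows that a gradient
bound would put a function with a jump into the unweighted space $W^{1,1}$ of a
ball.
\end{abstract}

\noindent{\small\textit{Keywords---} Dyson Brownian motion, gradient estimate,
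weighted Sobolev space}

\section{Introduction}
Since the work of Bakry and \'Emery \cite{BE85}, curvature bounds have been
studied through the heat semigroup. On $\R^n$ with a weight $e^{-V}$, let $T_t$
be the symmetric semigroup with generator $\gen=\Delta-\nabla V\cdot\nabla$. For
$K\in\R$ and $N\in(n,+\infty]$, there are two conditions to compare:
\begin{itemize}
\item the tensor bound $\Ric_N:=\Hess V-\frac{dV\otimes dV}{N-n}\ge K$;
\item the gradient estimate: for all $u\in H^{1,2}$ and $t>0$,
\begin{equation*}\tag*{$\BE(K,N)$}
|\nabla T_tu|^2+\frac{1-e^{-2Kt}}{NK}(\gen T_tu)^2\le e^{-2Kt}\,T_t|\nabla u|^2
\quad\text{a.e.}
\end{equation*}
The fraction is read as $2t/N$ if $K=0$, and as $0$ if $N=+\infty$.
\end{itemize}
They are equivalent for smooth $V$, see \cite{BGL14,Wan11}. Suzuki and Tashiro
\cite{ST25} discovered that the equivalence can fail on the \emph{Dyson space}
$(\R^n,w_\beta)$, where
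\[
w_\beta(\x)=e^{-V(\x)}=\prod_{i<j}|x_i-x_j|^\beta ,\qquad \beta>0 .
\]
Here $V$ is singular on the collision set $\Scal=\bigcup_{i<j}\{x_i=x_j\}$, and
$\Ric_N$ is defined on $\Rcal=\R^n\setminus\Scal$. We call the $n!$ components of
$\Rcal$ \emph{chambers}. The purpose of this note is to give a simpler proof of
their result.

\begin{theorem}[{\cite[Thm.~1.1]{ST25}}]\label{thm:main}
Let $n\ge2$, $\beta>0$ and $N\in[N_\beta,+\infty]$, where
$N_\beta:=n+\frac\beta2n(n-1)$. Then the Dyson space has $\Ric_N\ge0$ on $\Rcal$.
Moreover,
\begin{itemize}
\item if $\beta\ge1$, it satisfies $\BE(0,N)$;
\item if $0<\beta<1$, there is no $K\in\R$ for which it satisfies
$\BE(K,\infty)$.
\end{itemize}
\end{theorem}

\paragraph{Idea of the proof.}
As in \cite{ST25}, the tensor bound is the Cauchy--Schwarz inequality: on
$\Rcal$, for every $\xi\in\R^n$,
\begin{equation}\label{eq:ric}
\begin{aligned}
\langle\nabla V,\xi\rangle^2
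&=\beta^2\Bigl(\sum_{i<j}\frac{\xi_i-\xi_j}{x_i-x_j}\Bigr)^2\\
&\le\beta^2\,\frac{n(n-1)}2\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{(x_i-x_j)^2}
=(N_\beta-n)\Hess V(\xi,\xi).
\end{aligned}
\end{equation}
The other two assertions turn on one question: for a chamber $X$ and
$\phi\in C_c^\infty(\R^n)$, does $\1_X\phi$ belong to $H^{1,2}$?
Lemma~\ref{lem:cut} approximates $\1_X\phi$ by smooth functions whose gradients
converge in the weighted space $L^p$ for $1\le p\le1+\beta$.

If $\beta\ge1$, we may take $p=2$, and the answer is yes. The chambers then
evolve independently, so only symmetric functions need to be considered. Among
these, polynomials times Gaussians form a dense class preserved by $T_t$, on
which the classical Bakry--\'Emery computation is legitimate.

The exponent $p=1$ is available for every $\beta>0$, and it suffices for testing
against functions with bounded gradient. The estimate $\BE(K,\infty)$ supplies so
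many such functions that the answer must again be yes. For $\beta<1$ this is
impossible, since $1/w_\beta$ is integrable near a generic point of $\Scal$.

\paragraph{Comparison with the original proof.}
The main simplification concerns $\beta<1$. The argument of \cite[\S3]{ST25}
passes to the weak Bochner inequality, builds two families of test functions,
verifies their domain conditions, and estimates both sides asymptotically. We
use the gradient estimate directly, and compute no second derivative in this
regime. That unbounded gradients are the obstruction is already indicated in
\cite{ST25}; Remark~3.2 there suggests another route through harmonic functions,
conditional on a local Poincar\'e inequality. We need neither a harmonic function
nor that inequality.

For $\beta\ge1$, the idea of separating the chambers by a logarithmic cut-off is
taken from \cite[\S2]{ST25}. We carry it out without capacities, a removability
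theorem or a conservativeness test. The estimate on a single chamber is inferred
there from the convexity of $V$, without further details. Since $V$ blows up at
the boundary, we include an elementary proof (Proposition~\ref{prop:sym}).

\paragraph{Relation to other work.}
Section~\ref{sec:fail} follows the principle that zero flux across a boundary
separates the two sides. Robinson and Sikora \cite{RS07} established it for
divergence-form operators with Lipschitz coefficients on unweighted $L^2$; we
prove the version we need directly. The interpolation along the semigroup in
Section~\ref{sec:hold} is the standard one \cite{BE85,BGL14,Wan11}. The action of
the Dyson generator on symmetric polynomials underlies the generalised Hermite
polynomials of Lassalle and of Baker and Forrester, see \cite[\S1.3]{CL20}, and
Gaussian solutions of its heat equation are familiar from Dunkl theory
\cite{Ros98}. Beyond textbook analysis, the proofs below rely on no outside
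result.

\section{\texorpdfstring{$\BE(0,N)$ is valid for $\beta\ge1$}
{BE(0,N) is valid for beta at least 1}}\label{sec:hold}

\subsection{Cut-off estimate}
In this subsection and the next, $\beta>0$ is arbitrary. We write
$d\mu=w_\beta\,d\x$ and $L^p=L^p(\R^n,\mu)$.

\begin{definition}[Sobolev space and semigroup]
Put $\Ecal(u,v)=\int\langle\nabla u,\nabla v\rangle\,d\mu$. The space $H^{1,2}$
is the completion, for the norm $(\|u\|_{L^2}^2+\Ecal(u,u))^{1/2}$, of the
functions in $C^\infty(\R^n)$ of finite norm. We write $u\in\Dcal(\gen)$ and
$\gen u=h$ if $u\in H^{1,2}$, $h\in L^2$ and $\Ecal(u,v)=-\int hv\,d\mu$ for all
$v\in H^{1,2}$. Finally, $T_t=e^{t\gen}$.
\end{definition}

These are the space and the normalisation used in \cite[\S\S2--3]{ST25}. Since
$w_\beta$ is continuous and positive on $\Rcal$, the gradient of $u\in H^{1,2}$
is its weak gradient on $\Rcal$; in particular, $H^{1,2}\subset L^2$. Cutting off
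at infinity shows that $C_c^\infty(\R^n)$ is dense in $H^{1,2}$. We use the
following properties, which hold for the semigroup of any symmetric Dirichlet
form, see \cite[Ch.~1]{Dav89} and \cite[Ch.~1]{FOT11}:
\begin{itemize}
\item $T_t$ preserves positivity, is a contraction on each $L^p$,
$1\le p\le\infty$, and satisfies $(T_tf)^2\le T_t(f^2)$ for $f\in L^2$;
\item $T_t$ is a strongly continuous contraction semigroup on $H^{1,2}$, and
$\gen T_t$ is bounded on $L^2$ for $t>0$.
\end{itemize}

\begin{lemma}\label{lem:cut}
Let $\beta>0$, let $X$ be a chamber and let $\phi\in C_c^\infty(\R^n)$. There are
$\phi_k\in C_c^\infty(X)$ such that $\phi_k\to\1_X\phi$ in $L^2$ and
\[
\nabla\phi_k\to\1_X\nabla\phi\quad\text{in }L^p\text{ for every }
p\in[1,1+\beta].
\]
\end{lemma}

\begin{proof}
Fix a smooth $\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$. Set $\chi_k=\theta(V/k)$ on $X$ and $\chi_k=0$ elsewhere. This
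function vanishes on the neighbourhood $\{w_\beta<e^{-k}\}$ of $\Scal$, so it is
smooth. Moreover, $\chi_k\to\1_X$ pointwise, and
\[
|\nabla\chi_k|\le\frac Ck\,\1_{\{w_\beta\ge e^{-k}\}}\sum_{i<j}\frac1{|x_i-x_j|},
\]
where $c,C$ denote positive constants independent of $k$. On a ball $B$
containing the support of $\phi$, we have $w_\beta\le C|x_i-x_j|^\beta$ for each
pair $i<j$. In particular, $|x_i-x_j|\ge ce^{-k/\beta}$ on
$B\cap\{w_\beta\ge e^{-k}\}$. Integrating the term of each pair in the variable
$s=|x_i-x_j|$, we get
\[
\int_B|\nabla\chi_k|^{1+\beta}\,d\mu
\le\frac C{k^{1+\beta}}\int_{ce^{-k/\beta}}^{C}\frac{ds}s=O(k^{-\beta}).
\]
Take $\phi_k=\chi_k\phi$, so that
$\nabla\phi_k=\chi_k\nabla\phi+\phi\nabla\chi_k$. The claims follow from
dominated convergence and H\"older's inequality on $B$.
\end{proof}

\subsection{Symmetric functions}
A function is \emph{symmetric} if it is invariant under the group
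$\mathfrak S_n$ of permutations of the coordinates.

\begin{proposition}\label{prop:sym}
For every $\beta>0$, every symmetric $u\in H^{1,2}$ and every $t>0$,
\begin{equation}\label{eq:BE}
|\nabla T_tu|^2+\frac{2t}{N_\beta}(\gen T_tu)^2\le T_t|\nabla u|^2
\quad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Acal\subset H^{1,2}$ be the set of functions $q(\x)e^{-a|\x|^2}$, where
$a>0$ and $q$ is a symmetric polynomial.

\medskip
\textit{Step 1. $\Acal$ lies in $\Dcal(\gen)$ and is preserved by $T_t$.}
Consider on $\Rcal$ the differential operator
\[
\Lcal=\Delta-\nabla V\cdot\nabla
=\Delta+\beta\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}.
\]
If $q$ is a symmetric polynomial, then $\partial_iq-\partial_jq$ vanishes on
$\{x_i=x_j\}$ and is therefore divisible by $x_i-x_j$. Hence $\Lcal$ preserves
the finite-dimensional space $\Pcal_d$ of symmetric polynomials of degree at most
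$d$. Let $u=qe^{-a|\x|^2}$ with $q\in\Pcal_d$. As $\Lcal|\x|^2=2N_\beta$,
\begin{equation}\label{eq:gauss}
\Lcal u=\bigl(\Lcal q-4a\langle\x,\nabla q\rangle-2aN_\beta q
+4a^2|\x|^2q\bigr)e^{-a|\x|^2}\in\Acal .
\end{equation}
For $\phi_k\in C_c^\infty(X)$ as in Lemma~\ref{lem:cut}, integration by parts
gives $\Ecal(u,\phi_k)=-\int\phi_k\Lcal u\,d\mu$. Since $\nabla u$ is bounded, we
may let $k\to\infty$ using $p=1$. Summing over the chambers gives
$\Ecal(u,\phi)=-\int\phi\Lcal u\,d\mu$ for all $\phi\in C_c^\infty(\R^n)$. Thus
$u\in\Dcal(\gen)$ and $\gen u=\Lcal u$.

For $s\ge0$, put $a_s=a/(1+4as)$, so that $\dot a_s=-4a_s^2$. Let $q_s$ solve the
linear ordinary differential equation
\[
\dot q_s=\Lcal q_s-4a_s\langle\x,\nabla q_s\rangle-2a_sN_\beta q_s,\qquad q_0=q,
\]
in $\Pcal_d$. Then $u_s=q_se^{-a_s|\x|^2}$ is a $C^1$ curve in $L^2$, and
$\partial_su_s=\gen u_s$ by \eqref{eq:gauss}. Hence $u_s=T_su$.

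\medskip
\textit{Step 2. The estimate on $\Acal$.}
On $\Rcal$, Bochner's formula, \eqref{eq:ric} and the Cauchy--Schwarz inequality
give, for any smooth $f$,
\begin{align*}
\tfrac12\Lcal|\nabla f|^2-\langle\nabla f,\nabla\Lcal f\rangle
&=|\Hess f|^2+\Hess V(\nabla f,\nabla f)\\
&\ge\frac{(\Delta f)^2}n+\frac{\langle\nabla V,\nabla f\rangle^2}{N_\beta-n}
\ge\frac{(\Lcal f)^2}{N_\beta}.
\end{align*}
The function $|\nabla u_s|^2=|\nabla q_s-2a_sq_s\x|^2e^{-2a_s|\x|^2}$ lies in
$\Acal\subset\Dcal(\gen)$. By this formula and \eqref{eq:gauss}, both
$|\nabla u_s|^2$ and $\gen|\nabla u_s|^2$ are $C^1$ curves in $L^2$. We may
therefore differentiate in $L^2$, for $0<s<t$:
\begin{align*}
-\frac d{ds}T_{t-s}|\nabla u_s|^2
&=T_{t-s}\bigl(\gen|\nabla u_s|^2-2\langle\nabla u_s,\nabla\gen u_s\rangle\bigr)\\
&\ge\frac2{N_\beta}T_{t-s}\bigl((\gen u_s)^2\bigr)
\ge\frac2{N_\beta}(T_{t-s}\gen u_s)^2=\frac2{N_\beta}(\gen T_tu)^2 .
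\end{align*}
Integration over $s\in(0,t)$ yields \eqref{eq:BE} for $u\in\Acal$.

\medskip
\textit{Step 3. Density.}
The products of polynomials with $e^{-|\x|^2/2}$, that is, the finite
combinations of Hermite functions, are dense in the Schwartz space
\cite[Appendix to \S V.3]{RS80}. The Schwartz space contains $C_c^\infty(\R^n)$
and embeds continuously in $H^{1,2}$, because $w_\beta$ grows polynomially. So
these products are dense in $H^{1,2}$. Averaging over $\mathfrak S_n$, we see
that every symmetric $u\in H^{1,2}$ is an $H^{1,2}$-limit of elements of $\Acal$.
Each of the three terms in \eqref{eq:BE} is continuous as a map from $H^{1,2}$ to
$L^1$, so the inequality passes to the limit.
\end{proof}

\begin{remark}
Proposition~\ref{prop:sym} is the gradient estimate for unlabelled particles. The
statement is known: see \cite{Suz23} for $N=\infty$, and the introduction of
\cite{ST25} for the stronger property $\RCD(0,N_\beta)$ of $\R^n/\mathfrak S_n$.
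\end{remark}

\subsection{\texorpdfstring{The proof of $\BE(0,N)$}{The proof of BE(0,N)}}

\begin{theorem}\label{thm:hold}
If $\beta\ge1$, then \eqref{eq:BE} holds for all $u\in H^{1,2}$ and $t>0$.
Consequently, $\BE(0,N)$ holds for all $N\in[N_\beta,+\infty]$.
\end{theorem}

\begin{proof}
Fix a chamber $X$. As $2\le1+\beta$, Lemma~\ref{lem:cut} gives
\[
\1_Xu\in H^{1,2},\qquad\nabla(\1_Xu)=\1_X\nabla u
\]
for $u\in C_c^\infty(\R^n)$, and by density for all $u\in H^{1,2}$. Hence
$\Ecal(\1_Xu,v)=\Ecal(u,\1_Xv)$ for $u,v\in H^{1,2}$. It follows that
multiplication by $\1_X$ preserves $\Dcal(\gen)$ and commutes with $\gen$. It
therefore commutes with $T_t$ on $L^2$, and by density on $L^1$. Thus the values
on $X$ of all three terms in \eqref{eq:BE} depend only on $u|_X$.

Now $u$ agrees on $X$ with the symmetric function
$\sum_{\sigma\in\mathfrak S_n}(\1_Xu)\circ\sigma\in H^{1,2}$. By
Proposition~\ref{prop:sym}, \eqref{eq:BE} holds for $u$ a.e.\ on $X$. The
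chambers cover $\R^n$ up to a null set.
\end{proof}

\section{\texorpdfstring{$\BE(K,\infty)$ breaks down for $0<\beta<1$}
{BE(K,infinity) breaks down for beta below 1}}\label{sec:fail}

The next statement, together with \eqref{eq:ric} and Theorem~\ref{thm:hold},
completes the proof of Theorem~\ref{thm:main}. Of the results above, it uses only
Lemma~\ref{lem:cut} with $p=1$.

\begin{theorem}\label{thm:fail}
If $n\ge2$ and $0<\beta<1$, then $\BE(K,\infty)$ is false for every $K\in\R$.
\end{theorem}

\begin{proof}
Suppose that $\BE(K,\infty)$ holds. Let $X=\{x_1<\dots<x_n\}$, let
$\phi\in C_c^\infty(\R^n)$, and put $\lambda=1+|K|$. For $A\subset\R^n$ open,
write
\[
(v,h)_A=\int_A\bigl(\lambda vh+\langle\nabla v,\nabla h\rangle\bigr)\,d\mu .
\]
The inner product $(\cdot,\cdot)_{\R^n}$ defines an equivalent norm on $H^{1,2}$.

\medskip
\textit{Step 1. The gradient estimate forces $\1_X\phi\in H^{1,2}$.}
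By the Riesz representation theorem, there is $\psi\in H^{1,2}$ such that
\[
(v,\psi)_{\R^n}=(v,\phi)_X\qquad\text{for all }v\in H^{1,2}.
\]
Given $f\in C_c^\infty(\R^n)$, take
$v=(\lambda-\gen)^{-1}f=\int_0^\infty e^{-\lambda t}T_tf\,dt$, where the integral
converges in $H^{1,2}$. Then $(v,h)_{\R^n}=\int fh\,d\mu$ for all $h\in H^{1,2}$,
and $\BE(K,\infty)$ gives
\[
|\nabla v|\le\int_0^\infty e^{-(\lambda+K)t}\|\nabla f\|_{L^\infty}\,dt
\le\|\nabla f\|_{L^\infty}\quad\text{a.e.}
\]
Since $\nabla v$ is bounded, Lemma~\ref{lem:cut} with $p=1$ justifies the third
equality in
\[
\int f\psi\,d\mu=(v,\psi)_{\R^n}=(v,\phi)_X
=\lim_{k\to\infty}(v,\phi_k)_{\R^n}
=\lim_{k\to\infty}\int f\phi_k\,d\mu=\int_Xf\phi\,d\mu .
\]
As $f$ is arbitrary, $\1_X\phi=\psi\in H^{1,2}$.

\medskip
\textit{Step 2. Sobolev functions cannot jump.}
Let $B$ be the open ball of radius $1/4$ whose centre has coordinates $x_1=2$ and
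$x_i=i$ for $i\ge2$. Then $X\cap B$ is the half-ball $B\cap\{x_1<x_2\}$, and
$w_\beta\ge c|x_1-x_2|^\beta$ on $B$. Because $\beta<1$, the integral
$\int_Bw_\beta^{-1}d\x$ is finite. For smooth $h$, the Cauchy--Schwarz inequality
gives
\[
\int_B\bigl(|h|+|\nabla h|\bigr)\,d\x
\le\Bigl(2\int_Bw_\beta^{-1}\,d\x\Bigr)^{1/2}\|h\|_{H^{1,2}} .
\]
So every element of $H^{1,2}$ restricts to an element of the unweighted space
$W^{1,1}(B)$. Choosing $\phi=1$ on $B$ in Step~1, we obtain $\1_X\in W^{1,1}(B)$.
The weak gradient of $\1_X$ vanishes off the hyperplane $\{x_1=x_2\}$, hence
a.e.\ in $B$. Therefore $\1_X$ is a.e.\ constant on $B$, a contradiction.
\end{proof}

\begin{remark}
The hypothesis $\BE(K,\infty)$ served only to bound $\nabla v$. The proof thus
shows that, for $0<\beta<1$ and every $\lambda>0$, there is
$f\in C_c^\infty(\R^n)$ with $\nabla(\lambda-\gen)^{-1}f\notin L^\infty$. In
particular, there are no constants $C,\omega$ such that
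$\|\nabla T_tf\|_{L^\infty}\le Ce^{\omega t}\|\nabla f\|_{L^\infty}$ for all
$t>0$ and all $f\in C_c^\infty(\R^n)$.
\end{remark}

\end{document}
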